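# The Smallest Set of Admissible Directions of a Convex-Valued Differential Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a differential inclusion has a smallest set of admissible directions, and that this set makes nonsmooth Lyapunov tests exact. The inclusion is assumed to be locally bounded, convex valued, Borel, and of closed graph in the state, which covers Filippov regularizations. It is proved to have a reduction with compact convex values and the same solutions that lies, up to null sets, within every closed-graph reduction and every Borel closed-valued reduction. A locally Lipschitz function is nonincreasing along all solutions if and only if its lower Dini derivative in the remaining directions is nonpositive. These directions are represented, almost everywhere, by limits of infinite-dimensional linear programs that do not involve solutions. Regular functions cannot identify them in general. For semialgebraic inclusions, one convex function yields an exact reduction, and the decrease of a continuous semialgebraic function is decidable from rational data. An exact common Lyapunov condition follows for finitely many discontinuous subsystems under arbitrary state-dependent switching.

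## I. Introduction

This paper concerns the gap between the directions that a differential inclusion allows and those that its solutions use. Systems with sliding mode controllers, friction, or state-dependent switching are analyzed by replacing a discontinuous vector field with a set-valued map [3]. The map usually contains directions that solutions follow only on null sets of times. A Lyapunov test that examines these directions can reject a function that decreases along every solution. The set-valued derivatives in [4] and [5] discard some of them.

Kamalapurkar, Rosenfeld, Parikh, Teel, and Dixon [1, Lemma 1] observed that any countable collection of locally Lipschitz regular functions can be used to discard further directions. They asked whether each differential inclusion has a smallest set of admissible directions, and whether that set has a representation suited to computation. The question is repeated in [2]. Behind it is the problem of finding a derivative test that is necessary as well as sufficient.

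Such tests are available when the set-valued map is continuous (see [6] and its references). Invariance has also been characterized for one-sided Lipschitz maps [7] and for maps that are Lipschitz on the pieces of a given, sufficiently regular stratification [8], [9]. A Filippov regularization need not belong to any of these classes. Minimal upper semicontinuous inclusions with prescribed solutions are constructed in [10] and [11]; however, they retain too many directions even for a scalar relay (Example 1). Collecting the velocities of all solutions does give an exact test, but it reveals no structure and requires the inclusion to be solved.

This paper answers the question of [1] for locally bounded, convex-valued Borel maps with closed graph in the state. No further continuity or stratification is assumed in the first two of the following results.

1. There is a reduction with compact *convex* values that is smallest up to null sets and gives an exact test for all locally Lipschitz functions at once (Theorem 1).
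2. This reduction, almost everywhere, and its closure, at almost every time, are given by limits of linear programs whose constraints involve only the original map (Theorem 3).
3. Regular functions do not attain it in general (Examples 3 and 4). For maps definable in an o-minimal structure, one convex function yields an exact reduction, and for rational semialgebraic data the test is decidable (Theorem 4).

The main tool is Smirnov's decomposition of vector measures into curves [12], [13]. The convexity result is a counterpart, for solutions of an inclusion, of the tangent fields in [14] and the decomposability bundle in [15], which concern arbitrary curves. Its proof uses a minimax idea due to Rainwater [16]. The linear programs rest on Theorem 2, a version for time-measurable data of the duality in [17]; a related smoothing result for closed cone fields appears in [18].

Sections II and III fix the notation and the problem. Sections IV–VI establish convexity, existence, and the representation. Section VII examines reduction by regular functions, Section VIII treats switched systems, and Section IX concludes. Three proofs are deferred to the appendix.

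## II. Notation

Points of $\mathbb R^{n+1}$ are written $z=(x,t)$, stacked vectors are written $[a;b]$, and $\mu$ is the Lebesgue measure. Open and closed balls are denoted by $\mathrm B(a,r)$ and $\overline{\mathrm B}(a,r)$. A ball is *rational* if its center and radius are. A *cylinder* is a set $Q=X\times[t_0,t_1]$, where $X\subset\mathbb R^n$ is a closed ball. For a curve $y$ and a $C^1$ function $\phi$, let
$$\bar y(t):=(y(t),t),\qquad \dot\phi(z,q):=\nabla\phi(z)^T[q;1].$$

A map $G:\mathbb R^{n+1}\rightrightarrows\mathbb R^n$ may have empty values. It is *Borel* if its graph $\operatorname{gph}G$ is Borel, and *closed in $x$* if $\operatorname{gph}G(\cdot,t)$ is closed for each $t$. For a compactly supported finite measure $\nu$ on pairs $(z,q)$, the $z$-marginal is denoted by $\lambda_\nu$, and $v_\nu(z)$ is the conditional mean of $q$ given $z$.

Three standard facts are used.

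- If $V$ is locally Lipschitz and regular, with Clarke gradient $\partial V$ [19], and $y$ is *any* absolutely continuous curve, then for almost all $t$ [5],
$$\tfrac{d}{dt}V(\bar y(t))=p^T[\dot y(t);1]\quad\forall p\in\partial V(\bar y(t)).\tag{1}$$
- Projections of Borel sets are measurable for every completed, locally finite Borel measure.
- If $\Phi(a,b)$ is affine in each variable on a product of convex sets, $b$ ranges over a compact set, and $\Phi$ is upper semicontinuous in $b$, then $\inf_a\max_b\Phi=\max_b\inf_a\Phi$ (the minimax theorem [20]).

## III. Differential inclusions and reductions

Consider the differential inclusion
$$\dot x\in F(x,t).\tag{2}$$
A *solution* is a locally absolutely continuous curve, defined on any interval of nonzero length, that satisfies (2) almost everywhere. The following assumption is in force throughout.

**Assumption 1.** The map $F:\mathbb R^{n+1}\rightrightarrows\mathbb R^n$ is locally bounded, Borel, closed in $x$, and convex valued. △

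Since empty values are allowed, closed state constraints are covered. The Filippov regularization $\mathbb F$ of a locally bounded Borel function $f$ is also covered, because its support function
$$\max_{q\in\mathbb F(x,t)}p^Tq=\inf_{O\ni x}\ \operatorname*{ess\,sup}_{\xi\in O}\,p^Tf(\xi,t),\tag{3}$$
where $O$ ranges over rational open balls, is Borel and upper semicontinuous in $x$. Replacing a Lebesgue measurable $f$ with a Borel version changes $\mathbb F$ only on a null set of times.

**Definition 1.** A set $N\subseteq\mathbb R^{n+1}\times\mathbb R^n$ is *negligible* if every solution satisfies $(\bar y(t),\dot y(t))\notin N$ for almost all $t$. A map $G\subseteq F$ is a *reduction* of $F$ if it has the same solutions, i.e., if $\operatorname{gph}F\setminus\operatorname{gph}G$ is negligible. △

Countable intersections of reductions are reductions.

**Definition 2.** Let $V$ and $W$ be continuous on an open set $\Omega\subseteq\mathbb R^{n+1}$. They form a *Lyapunov pair* on $\Omega$ if
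$$V(\bar y(s_2))-V(\bar y(s_1))\le-\int_{s_1}^{s_2}W(\bar y(t))\,dt\tag{4}$$
for every solution on $[s_1,s_2]$ with graph in $\Omega$. If $V$ is locally Lipschitz, its *generalized time derivative* with respect to $G$ is
$$\dot V_G(z):=\sup_{q\in G(z)}\ \liminf_{h\downarrow0}\frac{V(z+h[q;1])-V(z)}{h},\qquad\sup\emptyset:=-\infty.\tag{5}$$
A reduction $G$ is *exact* if, for every $\Omega$, every locally Lipschitz $V$, and every continuous $W$,
$$(V,W)\text{ is a Lyapunov pair on }\Omega\iff\dot V_G\le-W\text{ everywhere on }\Omega.\quad\triangle$$

For regular $V$ and compact $G(z)$, (5) equals $\max_{p\in\partial V(z)}\max_{q\in G(z)}p^T[q;1]$, the derivative used in [1]. The implication $\Leftarrow$ holds for every reduction. Indeed, $V\circ\bar y$ is absolutely continuous, and its derivative is almost everywhere the limit in (5) with $q=\dot y(t)$.

The first step is a separability argument of the kind used in [10] and [11].

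**Proposition 1.** *There is a Borel reduction $F^{\rm cl}$, closed in $x$, such that every reduction $G$ that is closed in $x$ satisfies $F^{\rm cl}(\cdot,t)\subseteq G(\cdot,t)$ for almost all $t$.*

*Proof.* For each compact interval with rational endpoints, select a countable subset of the solutions on that interval that is dense among them in the $W^{1,1}$ norm. Let $\{y_i\}$ list all selected solutions. Let $J_i$ be the Borel set of times at which $\dot y_i(t)$ exists and belongs to $F(\bar y_i(t))$. Define
$$\operatorname{gph}F^{\rm cl}(\cdot,t):=\overline{\{(y_i(t),\dot y_i(t))\mid i\text{ such that }t\in J_i\}}.\tag{6}$$
This map is Borel and is contained in $F$. On a rational interval, any solution is the limit of a sequence of the $y_i$ whose derivatives converge almost everywhere, so $F^{\rm cl}$ is a reduction. Outside one null set of times, $\operatorname{gph}G(\cdot,t)$ contains all the points in (6), and hence their closure. ∎

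The next two examples show that $F^{\rm cl}$ is too large, and that the word "smallest" requires care.

**Example 1.** For $\dot x=2+\operatorname{sgn}x$, the Filippov map has the value $[1,3]$ at $x=0$, and $F^{\rm cl}(0,t)=\{1,3\}$ for almost all $t$. The convex function $V=t+\max\{-x,-x/3\}$ is constant along solutions, but its derivative at $x=0$ in the direction $q=1$ is $2/3$. Thus, $F^{\rm cl}$ is not convex valued, and no reduction that is closed in $x$ is exact. △

**Example 2.** Let $F\equiv[-1,1]$. Changing the value to $\{0\}$ on the line $x=c$ gives a reduction $G_c$. Suppose that a Borel reduction $G$ lies within each $G_c$ at almost all times. By Fubini's theorem, $\{z\mid1\in G(z)\}$ is null. The solutions $x=t+c$ show that the same set has full measure, a contradiction. Hence, reductions that are not closed in $x$ must be compared modulo null sets of points, not merely null sets of times. △

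## IV. Convexity of the admissible directions

Removing a ball from a convex set destroys convexity. This section shows that if a ball of directions is negligible over a compact set, then enough additional directions are negligible to restore convexity.

A compactly supported finite measure $\nu$ concentrated on $\operatorname{gph}F$ is called *normal* if there is a constant $c$ such that $|\int\dot\phi\,d\nu|\le c\sup|\phi|$ for all compactly supported $C^1$ functions $\phi$.

**Lemma 1.** *If $\nu$ is normal, then there is a finite measure $\pi$ on the solutions that have compact domains and graphs in $\operatorname{supp}\lambda_\nu$ such that $\pi$-almost every $y$ satisfies $\dot y=v_\nu(\bar y)$ almost everywhere, and*
$$\int g\,d\lambda_\nu=\iint g(\bar y(t))\,dt\,d\pi(y)\tag{7}$$
*for all bounded Borel functions $g$.*

The lemma is derived from Smirnov's theorem in the appendix.

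For the next two lemmas, fix a negligible set $K\times\mathrm B(q_0,r)$ with $K$ compact. Fix a cylinder $Q$ whose interior contains $K$, and a bound $\Lambda$ for $F$ on $Q$.

Let $\mathcal S$ be the set of solutions with compact domains and graphs in $Q$, with one-point domains allowed. Each element is extended as a constant on either side of its domain. Convergence in $\mathcal S$ means convergence of the endpoints of the domains and uniform convergence of the extensions. The space $\mathcal S$ is compact and metrizable, by the Arzelà–Ascoli theorem and the usual closure argument: if $y_k\to y$, then Mazur's lemma and Assumption 1 give, almost everywhere on the limiting domain,
$$\dot y(t)\in\bigcap_l\overline{\operatorname{co}}\{\dot y_k(t)\mid k\ge l\}\subseteq F(\bar y(t)).$$

Let $\pi$ be a finite measure on $\mathcal S$, and let $w\ge0$ be a $(\pi\otimes\mu)$-integrable function on $\{(y,t)\mid t\in\operatorname{dom}y\}$. The image of $w\,(\pi\otimes\mu)$ under $(y,t)\mapsto(\bar y(t),\dot y(t))$ is called a *mixture*. Nonnegative combinations of finitely many mixtures are mixtures, as is seen by taking densities with respect to the sum of the measures $\pi$.

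**Lemma 2.** *Every mixture $\nu$ satisfies $\|v_\nu(z)-q_0\|\ge r$ for $\lambda_\nu$-almost all $z\in K$.*

*Proof.* First, let $w$ be a finite nonnegative combination of functions $\mathbf 1_A(y)\mathbf 1_I(t)$, with $A$ Borel and $I$ an interval. The integral of $\dot\phi$ along a solution over an interval is a difference of two values of $\phi$, so $\nu$ is normal. Apply (7) to the indicator of $\{z\in K\mid\|v_\nu(z)-q_0\|<r\}$. The right side vanishes because $K\times\mathrm B(q_0,r)$ is negligible, which proves the claim in this case.

In general, the claim is equivalent to
$$r\lambda_\nu(E)\le\big|(v_\nu-q_0)\lambda_\nu\big|(E)\quad\text{for all Borel }E\subseteq K,$$
where $|\cdot|$ denotes the variation measure. The measures $\lambda_\nu$ and $v_\nu\lambda_\nu$ depend continuously, in total variation, on $w\in L^1$. Since the weights considered above are dense among nonnegative integrable functions, the inequality holds for all $w$. ∎

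Lemma 2 concerns one measure at a time. The next lemma turns it into a splitting of $K$ that is valid for all solutions simultaneously.

**Lemma 3.** *Let $B_1,\dots,B_l$ be closed balls such that $\sum_j\alpha_jB_j\subset\mathrm B(q_0,r)$ for some $\alpha_j\ge0$ with $\sum_j\alpha_j=1$. Then $K$ is a union of Borel sets $E_1,\dots,E_l$ such that each $E_j\times\operatorname{int}B_j$ is negligible.*

*Proof.* For $k\in\mathbb N$, let $Z_j^k$ be the set of $(y,t)\in\mathcal S\times\mathbb R$ such that
$$[t,t+\tfrac1k]\subseteq\operatorname{dom}y,\qquad\bar y(t)\in K,\qquad\frac{y(t+h)-y(t)}h\in B_j\quad\forall h\in(0,\tfrac1k].$$
These sets are compact and increase with $k$. Fix $k$. For a continuous partition of unity $g=(g_1,\dots,g_l)$ on $K$ and probability measures $\pi=(\pi_1,\dots,\pi_l)$ on $\mathcal S$, let
$$\Phi(g,\pi):=\sum_j\int_{Z_j^k}g_j(\bar y(t))\,d(\pi_j\otimes\mu)=\sum_j\int_Kg_j\,d\lambda_j,$$
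where $\lambda_j$ is the image of $\mathbf 1_{Z_j^k}(\pi_j\otimes\mu)$ under $(y,t)\mapsto\bar y(t)$. Since $Z_j^k$ is closed and $g_j\ge0$, the function $\Phi$ is weak-\* upper semicontinuous in $\pi$.

Fix $\pi$, and let $\lambda$ be the largest measure dominated by all the $\lambda_j$. The measure $\pi_j$ and the weight $\mathbf 1_{Z_j^k}(y,t)\frac{d\lambda}{d\lambda_j}(\bar y(t))$ define a mixture $\nu_j$ that has marginal $\lambda$ and is concentrated on $K\times B_j$. The mixture $\sum_j\alpha_j\nu_j$ then has marginal $\lambda$ and conditional mean in $\sum_j\alpha_jB_j\subset\mathrm B(q_0,r)$. By Lemma 2, $\lambda=0$.

Hence, $K$ has a Borel partition $\{A_j\}$ with $\lambda_j(A_j)=0$. Approximating its indicators in $L^1(\sum_j\lambda_j)$ by continuous partitions of unity gives $\inf_g\Phi(g,\pi)=0$. By the minimax theorem, there is a partition of unity $g^k$ with $\Phi(g^k,\pi)\le2^{-k}$ for all $\pi$. Taking Dirac measures yields
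$$\int\mathbf 1_{Z_j^k}(y,t)\,g_j^k(\bar y(t))\,dt\le2^{-k}\qquad\forall y\in\mathcal S,\ \forall j.\tag{8}$$

Let $E_j:=\{z\in K\mid\sum_kg_j^k(z)=\infty\}$. These sets cover $K$. Fix $y\in\mathcal S$ and $k_0$. Summing (8) over $k\ge k_0$ shows that $\bar y(t)\notin E_j$ for almost all $t$ with $(y,t)\in Z_j^{k_0}$. Every interior time with $\bar y(t)\in K$ and $\dot y(t)\in\operatorname{int}B_j$ satisfies $(y,t)\in Z_j^{k_0}$ for some $k_0$. Thus, $y$ spends zero time in $E_j\times\operatorname{int}B_j$. Since $K\subset\operatorname{int}Q$, the visits of an arbitrary solution to $K$ are covered by countably many of its restrictions that belong to $\mathcal S$, and the lemma follows. ∎

**Proposition 2.** *Let $N=\bigcup_{i\in\mathbb N}K_i\times O_i$ be negligible, with each $K_i$ $\sigma$-compact and each $O_i$ open. Then $F$ has a Borel reduction with compact convex values whose graph is disjoint from $N$.*

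*Proof.* The set $N$ is a countable union of sets $K\times\overline{\mathrm B}(q_0,r/2)$ such that $K$ is compact and $K\times\mathrm B(q_0,r)$ is negligible. It suffices to treat one such set and then intersect the resulting reductions.

Cover $\overline{\mathrm B}(0,\Lambda)$ by the interiors of finitely many closed balls $B_j$ of radius $r/5$. Call a set $I$ of indices *forbidden* if $\operatorname{co}\bigcup_{j\in I}B_j$ meets $\overline{\mathrm B}(q_0,r/2)$. In that case, $\sum_{j\in I}\alpha_jB_j\subseteq\overline{\mathrm B}(q_0,9r/10)$ for some convex weights. Lemma 3 then gives $K=\bigcup_{j\in I}E_{I,j}$, with each $E_{I,j}\times\operatorname{int}B_j$ negligible.

Let $E_j$ be the union of the $E_{I,j}$ over the forbidden sets $I$ that contain $j$. For $z\in K$, let $I(z):=\{j\mid z\notin E_j\}$. The set $I(z)$ is not forbidden, since otherwise $z\in E_{I(z),j}\subseteq E_j$ for some $j\in I(z)$. Define
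$$G(z):=F(z)\cap\operatorname{co}\bigcup_{j\in I(z)}B_j\quad(z\in K),\qquad G(z):=F(z)\quad(z\notin K).$$
The map $G$ is Borel, has compact convex values, and avoids $\overline{\mathrm B}(q_0,r/2)$ over $K$.

Along a solution, at almost every time with $\bar y(t)\in K$, the velocity lies in some $\operatorname{int}B_j$. By negligibility, $\bar y(t)\notin E_j$ at almost all such times, so $\dot y(t)\in G(\bar y(t))$. Hence, $G$ is a reduction. ∎

## V. Existence of the smallest set

The main result can now be stated. The measure $m$ is arbitrary. A typical choice is the Lebesgue measure plus the surface measures of the switching surfaces.

**Theorem 1.** *Let Assumption 1 hold, and let $m$ be a locally finite Borel measure on $\mathbb R^{n+1}$. Then $F$ has a Borel reduction $F^\star$ with compact convex values and the following properties.*

*(a) If $G$ is a reduction that is closed in $x$, then $F^\star(\cdot,t)\subseteq G(\cdot,t)$ for almost all $t$.*

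*(b) If $G$ is a Borel reduction with closed values, then $F^\star(z)\subseteq G(z)$ for $m$-almost all $z$.*

*(c) $F^\star$ is exact: a locally Lipschitz $V$ and a continuous $W$ form a Lyapunov pair on an open set $\Omega$ if and only if $\dot V_{F^\star}\le-W$ on $\Omega$.*

*Proof.* For each property, a countable family of negligible products is constructed such that every reduction that avoids the family has the property. The map $F^\star$ is then obtained by applying Proposition 2 to the union of the three families.

(a) For rational open balls $O,B\subset\mathbb R^n$, let $J$ be the set of times at which $\operatorname{gph}F^{\rm cl}(\cdot,t)$ is disjoint from $O\times B$. By (6), $J$ is Borel. Select a $\sigma$-compact $J'\subseteq J$ with $\mu(J\setminus J')=0$. The set $(O\times J')\times B$ is negligible. A map that avoids all these sets lies within $F^{\rm cl}$ at almost all times, and Proposition 1 applies.

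(b) After passing to an equivalent measure, assume that $m$ is finite. For a rational open ball $B$, the $\sigma$-compact sets $K$ for which $K\times B$ is negligible are closed under countable unions. One of them, $K_B$, therefore has maximal measure. The second family consists of the sets $K_B\times B$.

Given $G$, let $E_B:=\{z\mid G(z)\cap B=\emptyset\}$. This set is $m$-measurable, and $E_B\times B$ is negligible. Inner regularity and maximality give $m(E_B\setminus K_B)=0$. Let $z$ lie outside all the sets $E_B\setminus K_B$, and let $q\notin G(z)$. Since $G(z)$ is closed, $z\in E_B$ for some $B$ that contains $q$. Hence, $z\in K_B$ and $q\notin F^\star(z)$.

(c) For $a\in\mathbb Q^n$ and $j\in\mathbb N$, consider the points $(x,t)$ for which there exist $h\in(0,1/j)$ and a solution $y$, defined on a neighborhood of $[t,t+h]$, with
$$\max_{0\le s\le h}\|y(t+s)-x-sa\|<h/j.\tag{9}$$
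These points form an open set. Let $K_{a,j}$ be its complement. If a solution satisfies $\dot y(t)\in\mathrm B(a,1/j)$ at an interior time, then (9) holds with $x=y(t)$ for small $h$. Hence, the sets $K_{a,j}\times\mathrm B(a,1/j)$ are negligible. They form the third family.

Let $(V,W)$ be a Lyapunov pair, let $z=(x,t)\in\Omega$, and let $q\in F^\star(z)$. For each $j$, select $a\in\mathbb Q^n$ with $\|a-q\|<1/j$. Then $z\notin K_{a,j}$, so there are $h_j\in(0,1/j)$ and a solution $y_j$ with
$$\|y_j(t+s)-x-sq\|<2h_j/j,\qquad0\le s\le h_j.$$
For large $j$, this piece of $\bar y_j$ lies in a ball in $\Omega$ on which $V$ is Lipschitz. Inequality (4) and the continuity of $W$ give
$$V(z+h_j[q;1])-V(z)\le-h_jW(z)+o(h_j).$$
Thus, $\dot V_{F^\star}(z)\le-W(z)$. The converse holds for every reduction. ∎

**Remark 1.** By (b), $F^\star$ is unique up to an $m$-null set. The competitors in (b) are not assumed to be convex, so the smallest closed-valued reduction is automatically convex almost everywhere. By (a), the closure of $\operatorname{gph}F^\star(\cdot,t)$ is $\operatorname{gph}F^{\rm cl}(\cdot,t)$ for almost all $t$, regardless of $m$.

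## VI. Representation of the smallest set

The construction of $F^\star$ refers to solutions. This section develops a description in terms of $F$ alone. The first step shows that integral inequalities along solutions have polynomial certificates.

**Theorem 2.** *Let Assumption 1 hold, let $Q=X\times[t_0,t_1]$ be a cylinder, and let $V:Q\to\mathbb R$ be continuous. Let $L:Q\times\mathbb R^n\to\mathbb R$ be Borel, locally bounded, convex in $q$, and lower semicontinuous in $(x,q)$. The following are equivalent.*

*(i) Every solution on $[s_1,s_2]$ with graph in $Q$ satisfies $V(\bar y(s_2))-V(\bar y(s_1))\le\int_{s_1}^{s_2}L(\bar y,\dot y)\,dt$.*

*(ii) For each $\epsilon>0$, there are a polynomial $\phi$ with $|\phi-V|\le\epsilon$ on $Q$ and a measurable $e\ge0$ with $\int_{t_0}^{t_1}e\,dt\le\epsilon$ such that*
$$\dot\phi(z,q)\le L(z,q)+e(t)\qquad\forall z\in Q,\ \forall q\in F(z).$$

*Proof.* Integrating (ii) along a solution gives (i) up to $3\epsilon$, so (ii) implies (i).

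Assume (i), and let $\Lambda$ bound $F$ on $Q$. The measures on $Q\times\overline{\mathrm B}(0,\Lambda)$ whose time marginal is at most $\mu$ form a weak-\* compact convex set. On this set, $\nu\mapsto\int\ell\,d\nu$ is lower semicontinuous whenever $\ell$ is bounded, Borel, and lower semicontinuous in $(x,q)$. Indeed, $\ell$ is the increasing limit of its Lipschitz inf-convolutions in $(x,q)$, and each of these is a limit of continuous functions in the norm $\int\sup_{x,q}|\cdot|\,dt$. Taking $\ell$ to be the indicator of the complement of $\operatorname{gph}F$ shows that the subset $\mathcal Y$ of measures concentrated on $\operatorname{gph}F$ is compact.

Let $\mathcal P$ be the set of polynomials within $\epsilon$ of $V$ on $Q$, and let $\Phi(\phi,\nu):=\int(\dot\phi-L)\,d\nu$. It is claimed that $\inf_{\mathcal P}\Phi(\cdot,\nu)\le0$ for each $\nu\in\mathcal Y$.

Suppose that the infimum is finite. The set $\mathcal P$ contains a ball of polynomials in the supremum norm on $Q$, so $\phi\mapsto\int\dot\phi\,d\nu$ is bounded in that norm. Since polynomials are dense in $C^1$ on compact sets, $\nu$ is normal. Let $\pi$ be given by Lemma 1, and let $\Delta_y\phi$ denote the increment of $\phi$ between the endpoints of $\bar y$. Then $\int\dot\phi\,d\nu=\int\Delta_y\phi\,d\pi$. Since $\pi$ is finite, letting $\phi\to V$ uniformly gives
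$$\inf_{\mathcal P}\int\dot\phi\,d\nu\le\int\Delta_yV\,d\pi\le\int L(z,v_\nu(z))\,d\lambda_\nu\le\int L\,d\nu.$$
The second inequality uses (i) and (7), and the third is Jensen's inequality. The claim follows.

By the minimax theorem, some $\phi\in\mathcal P$ satisfies $\Phi(\phi,\nu)\le\epsilon$ for all $\nu\in\mathcal Y$. Let
$$e(t):=\max\Big\{0,\ \max_{x\in X,\ q\in F(x,t)}(\dot\phi-L)(x,t,q)\Big\}.$$
On $\{e>0\}$, the inner maximum is attained, and the von Neumann–Aumann selection theorem provides a measurable maximizer $(x(t),q(t))$. The image of the Lebesgue measure on $\{e>0\}$ under $t\mapsto(x(t),t,q(t))$ belongs to $\mathcal Y$. Hence, $\int e\,dt\le\epsilon$. ∎

With $L=-W$, Theorem 2 characterizes Lyapunov pairs in which $V$ is merely continuous. With $V=0$, it yields the representation.

Given a function $\kappa(x,q)$, call a Borel function $\psi:Q\to[0,1]$ *$\epsilon$-feasible for $\kappa$* if there are a polynomial $\phi$ and a measurable $e\ge0$ such that
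$$\begin{gathered}\max_Q|\phi|\le\epsilon,\qquad\int_{t_0}^{t_1}e\,dt\le\epsilon,\\ \psi(z)+\dot\phi(z,q)\le\kappa(x,q)+e(t)\qquad\forall z\in Q,\ \forall q\in F(z).\end{gathered}\tag{10}$$
These constraints are linear in $(\psi,\phi,e)$. Let $d(a,A):=\min\{1,\operatorname{dist}(a,A)\}$, with $d(a,\emptyset):=1$.

**Theorem 3.** *Let Assumption 1 hold, let $m$ and $F^\star$ be as in Theorem 1, and let $Q=\overline{\mathrm B}(x_0,1)\times[t_0,t_1]$. For every $q_0\in\mathbb R^n$,*
$$\int_{\operatorname{int}Q}d(q_0,F^\star(z))\,dm=\lim_{\epsilon\downarrow0}\ \sup_\psi\int_{\operatorname{int}Q}\psi\,dm,\tag{11}$$
*where $\psi$ is $\epsilon$-feasible for $\kappa=\|q-q_0\|$. Furthermore,*
$$\int_{t_0}^{t_1}d\big((x_0,q_0),\operatorname{gph}F^{\rm cl}(\cdot,t)\big)\,dt=\lim_{\epsilon\downarrow0}\ \sup_\psi\int_{t_0}^{t_1}\psi\,dt,\tag{12}$$
*where $\psi$ depends only on $t$ and is $\epsilon$-feasible for $\kappa=\|[x-x_0;q-q_0]\|$.*

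*Proof.* The limits exist by monotonicity. For (11), Lusin's theorem gives a compact $K\subset\operatorname{int}Q$, with $m(\operatorname{int}Q\setminus K)$ arbitrarily small, on which $d(q_0,F^\star(\cdot))$ is continuous. Let $\psi:=\mathbf 1_K\,d(q_0,F^\star(\cdot))$, which is upper semicontinuous. For (12), let $\psi$ be the integrand on the left side. In both cases, $L:=\kappa-\psi$ is nonnegative almost everywhere along solutions, because $F^\star$ and $F^{\rm cl}$ are reductions. By Theorem 2 with $V=0$, $\psi$ is $\epsilon$-feasible for every $\epsilon$. Hence, the left sides do not exceed the right sides.

For the reverse inequalities, select $\epsilon_k$-feasible functions $\psi_k$, with $\epsilon_k\to0$, whose integrals converge to the right side. They are bounded in $L^2$ of the relevant measure, which is $m$ for (11) and $\mu$ for (12). By weak compactness and Mazur's lemma, they can be replaced with convex combinations of their tails that converge almost everywhere. The constraints are convex, so feasibility with $\epsilon_k\to0$ is preserved. Define $\psi:=\liminf_k\psi_k$ at every point. Its integral equals the right side.

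Along a solution on $[s_1,s_2]$ with graph in $Q$, (10) gives
$$\int_{s_1}^{s_2}\psi_k(\bar y)\,dt\le\int_{s_1}^{s_2}\kappa(y,\dot y)\,dt+3\epsilon_k.$$
By Fatou's lemma and Lebesgue differentiation, $\psi(\bar y)\le\kappa(y,\dot y)$ almost everywhere. Therefore, the map
$$G(z):=\{q\in F(z)\mid\kappa(x,q)\ge\psi(z)\}\quad(z\in\operatorname{int}Q),\qquad G:=F\text{ elsewhere},$$
is a Borel reduction with closed values. For (11), Theorem 1(b) gives $d(q_0,F^\star(z))\ge\psi(z)$ for $m$-almost all $z\in\operatorname{int}Q$.

For (12), the inequality $\kappa\ge\psi(t)$ holds automatically when $\|x-x_0\|\ge1$. Hence, $G$ is closed in $x$, and Proposition 1 shows that the integrand on the left side is at least $\psi(t)$ for almost all $t$. ∎

A closed set is determined by its distances to rational points. Thus, (11) determines $F^\star$ up to an $m$-null set, and (12) determines $F^{\rm cl}$ up to a null set of times. For regular functions, the latter suffices, which gives a necessary and sufficient test that makes no reference to solutions.

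**Corollary 1.** *Under Assumption 1, a locally Lipschitz regular $V$ and a continuous $W$ form a Lyapunov pair on $\Omega$ if and only if, for almost all $t$,*
$$\min_{p\in\partial V(x,t)}p^T[q;1]\le-W(x,t)\qquad\text{whenever }(x,t)\in\Omega\text{ and }q\in F^{\rm cl}(x,t).$$

*Proof.* Sufficiency follows from (1). Conversely, by (1) and (4), the inequality holds outside one null set of times at all the points $(y_i(t),\dot y_i(t))$ in (6) that lie over $\Omega$. It passes to their limits because $\partial V$ is locally bounded and has a closed graph. ∎

## VII. Comments on reduction by regular functions

For a countable collection $\mathcal V$ of locally Lipschitz regular functions, the reduction introduced in [1] is
$$\tilde F_{\mathcal V}(z):=\{q\in F(z)\mid p\mapsto p^T[q;1]\text{ is constant on }\partial U(z)\text{ for each }U\in\mathcal V\}.$$
It rests on (1), which holds for all curves and not only for solutions. The following examples show that this limits its reach. In both, $C\subset[1,2]$ is a compact nowhere dense set of positive measure.

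**Example 3.** Let $F$ be the Filippov regularization of
$$f(x,t)=-x+2x\,\mathbf 1_C(xe^t).$$
Along a solution, $u=xe^t$ has zero derivative while it is outside $C$. It cannot cross a gap of $C$, so it is constant. Thus, every solution satisfies $\dot x=-x$, and $V=x^2/2$ and $W=x^2$ form a Lyapunov pair.

The Clarke gradient of a regular function is a singleton almost everywhere [19]. Hence, for every $\mathcal V$, $f(z)\in\tilde F_{\mathcal V}(z)$ for almost all $z$. On a set of positive measure, the test based on $\tilde F_{\mathcal V}$ returns $+x^2$ instead of $-x^2$. No collection $\mathcal V$ is exact.

In contrast, a certificate of the type in Theorem 2 is explicit. Let $\eta$ be smooth, uniformly close to $u^2/2$, and locally constant near $C$. Then $\phi=e^{-2t}\eta(xe^t)$ is close to $V$ on a given cylinder, and $\dot\phi=-2\phi$ on all of $\operatorname{gph}F$. △

**Example 4.** Regular functions can fail to give the smallest set even with two $C^\infty$ vector fields and one switching line. Let $F$ be the Filippov regularization of $[\operatorname{sgn}x_2;\,g(x_1)]$, where $g\ge0$ is smooth and has zero set $C$. Since $x_2$ is nondecreasing, a solution meets the line $x_2=0$ over a single interval of time. If the interval has nonzero length, then $x_1$ stays in $C$ there and is constant. Hence, $q_1\in\{-1,0,1\}$ for all $q\in F^{\rm cl}(x,t)$, at almost all times.

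The curve $[t/2;0]$ satisfies the inclusion whenever $t/2\in C$. By (1), every $\tilde F_{\mathcal V}$ retains the direction $[1/2;0]$ over a set of times of positive measure, and so violates Theorem 1(a). △

Neither phenomenon occurs when $\operatorname{gph}F$ is *definable*, i.e., belongs to an o-minimal structure on the real field [21]. Semialgebraic maps are the main example. For a submanifold $M\subseteq\mathbb R^{n+1}$, let
$$F_M(z):=\{q\in F(z)\mid[q;1]\in T_zM\}.$$
Set $X_{n+1}:=\mathbb R^{n+1}$, and for $k=n+1,\dots,0$, proceed as follows.

- Let $M_k$ be the union of the relatively open subsets $M$ of $X_k$ that are $k$-dimensional $C^2$ submanifolds on which $F_M$ is either identically empty, or nonempty and continuous in the Hausdorff metric.
- Let $X_{k-1}:=X_k\setminus M_k$.

Define $F^{\rm tan}:=F_{M_k}$ on $M_k$.

**Theorem 4.** *Let Assumption 1 hold, and let $F$ be definable. Then the sets $M_k$ partition $\mathbb R^{n+1}$, and the following statements hold.*

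*(a) $F^{\rm tan}$ is a reduction with compact convex values. Each $q\in F^{\rm tan}(x,t)$ is the velocity at time $t$ of a $C^1$ solution through $(x,t)$, and $F^{\rm tan}$ has properties (a) and (c) of Theorem 1.*

*(b) There is a convex function $U:\mathbb R^{n+1}\to\mathbb R$ such that $\tilde F_{\{U\}}=F^{\rm tan}$.*

*(c) Let $V$ and $W$ be continuous on $\mathbb R^{n+1}$, with $V$ definable in the same structure but not necessarily Lipschitz. Add to the recursion the requirement that $V|_M$ be $C^1$. Then $(V,W)$ is a Lyapunov pair if and only if*
$$D(V|_{M_k})(z)[q;1]\le-W(z)\qquad\forall k,\ \forall z\in M_k,\ \forall q\in F_{M_k}(z).\tag{13}$$

*(d) If $F$ and the continuous functions $V$ and $W$ are semialgebraic and given by formulas with rational coefficients, then $F^{\rm tan}$ is computable, and it is decidable whether $(V,W)$ is a Lyapunov pair.*

The proof is in the appendix. Restriction to the tangent spaces of a given stratification appears in [8] and [9], and realizability of the resulting velocities is proved in [9] under Lipschitz and geometric hypotheses. Here, the strata are generated by $F$ itself, using generic continuity of definable maps (cf. [22]). Part (d) is close in spirit to Singer's decision procedure for ordered differential fields [23].

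## VIII. Application to switched systems

Let $f_1,\dots,f_N$ be locally bounded Borel vector fields with Filippov regularizations $\mathbb F_1,\dots,\mathbb F_N$. For a Borel switching signal $\rho$, let $\mathbb F^\rho$ be the Filippov regularization of
$$\dot x=f_{\rho(x,t)}(x,t).$$
By (3), the map $\mathbb G:=\operatorname{co}\bigcup_\sigma\mathbb F_\sigma$ satisfies Assumption 1 and contains $\mathbb F^\rho$, as in [1, Proposition 1]. The containment is attained.

**Proposition 3.** *There is a Borel signal $\rho$, depending only on $x$, such that $\mathbb F^\rho(\cdot,t)=\mathbb G(\cdot,t)$ for almost all $t$.*

The proof, in the appendix, uses finely interleaved sets, as does the characterization of Filippov maps in [24].

**Theorem 5.** *Let $f_1,\dots,f_N$ be locally bounded and Borel, let $V$ be locally Lipschitz, and let $W$ be continuous on $\mathbb R^{n+1}$. Then $(V,W)$ is a Lyapunov pair for $\mathbb F^\rho$ for every Borel signal $\rho$ if and only if*
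$$\dot V_{\mathbb G^\star}\le-W.\tag{14}$$
*Suppose that (14) holds, the $f_\sigma$ are locally bounded uniformly in $t$, $W=W(x)\ge0$, and $V(x,t)\ge\underline W(x)$ for a continuous, radially unbounded $\underline W$. Then, for every signal, every maximal solution starting at a finite time is forward complete, bounded, and satisfies $W(y(t))\to0$.*

*Proof.* By Proposition 3, the solutions of the maps $\mathbb F^\rho$, taken together, are exactly the solutions of $\mathbb G$. The equivalence is then Theorem 1(c).

The rest is the LaSalle–Yoshizawa argument of [1, Theorem 1]. By (4), $\underline W(y(t))$ is bounded above. Hence, $y$ is bounded and Lipschitz, and local existence [3] makes it forward complete. The function $W(y(t))$ is integrable by (4) and is uniformly continuous, so Barbălat's lemma applies. ∎

**Example 5.** Consider the super-twisting controller with finitely many switched gains $k_\sigma,l_\sigma>0$,
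$$\dot x_1=-k_\sigma|x_1|^{1/2}\operatorname{sgn}x_1+x_2,\qquad\dot x_2=-l_\sigma\operatorname{sgn}x_1.$$
Let $\zeta=[|x_1|^{1/2}\operatorname{sgn}x_1;\,x_2]$ and $V=\zeta^TP\zeta$ with $P$ symmetric, as in [25]. This function is generally not Lipschitz, so Theorem 4(c) is applied to $\mathbb G$. The recursion produces three sets:

- $\{x_1\ne0\}$, where no direction is removed;
- $\{x_1=0,\ x_2\ne0\}$, where every direction is removed;
- $\{x=0\}$, where only $q=0$ remains.

On the first set, subsystem $\sigma$ gives $\dot\zeta=|\zeta_1|^{-1}A_\sigma\zeta$, where
$$A_\sigma=\begin{bmatrix}-k_\sigma/2&1/2\\-l_\sigma&0\end{bmatrix}.$$
Hence, $V$ is nonincreasing along all Filippov solutions under all Borel switching signals if and only if $A_\sigma^TP+PA_\sigma\preceq0$ for every $\sigma$. △

## IX. Conclusion

Under Assumption 1, a differential inclusion has a set of admissible directions that is smallest up to null sets. The set is convex, it makes the derivative test exact for locally Lipschitz functions, and it is described almost everywhere by limits of linear programs. Regular functions give an exact reduction for definable inclusions, but not in general.

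The linear programs are infinite dimensional, and no rate of convergence is established for them. For nonregular Lipschitz functions, the exact test also uses the values of $F^\star$ on $m$-null sets, which are constructed here from solutions. A formula for those values, and the treatment of maps with nonconvex values, remain open.

## Appendix

**Proof of Lemma 1.** The following theorem is used ([12, Theorem C], [13, Theorem 5.1]). Let $T$ be a compactly supported $\mathbb R^{n+1}$-valued measure on $\mathbb R^{n+1}$ whose distributional divergence is a finite measure. Suppose that $T$ is acyclic, i.e., that $S=0$ is the only divergence-free measure with $\|S\|+\|T-S\|=\|T\|$ in total variation. Then there is a finite Borel measure $\pi$ on Lipschitz curves $\theta$ such that
$$T=\int\theta_\#(\dot\theta\,ds)\,d\pi,\qquad\|T\|=\int\operatorname{length}(\theta)\,d\pi,\tag{15}$$
where $\theta_\#$ denotes the image under $\theta$.

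Let $v$ be a bounded Borel version of $v_\nu$, and let $T:=[v;1]\lambda_\nu$. Since $\nu$ is normal, the divergence of $T$ is a finite measure. If $\|S\|+\|T-S\|=\|T\|$, then strict convexity of the Euclidean norm gives $S=\alpha T$ with $0\le\alpha\le1$. If $S$ is also divergence free, then testing with the function $t$ gives $\int\alpha\,d\lambda_\nu=0$. Thus, $T$ is acyclic, and (15) applies. Constant curves are discarded.

The measure $\int\theta_\#(\|\dot\theta\|\,ds)\,d\pi$ dominates $|T|$ and has the same mass, so it equals $|T|$. Let $\tau:=[v;1]/\|[v;1]\|$. Integrating $\tau$ against $T$ gives
$$\iint\tau(\theta)^T\dot\theta\,ds\,d\pi=\iint\|\dot\theta\|\,ds\,d\pi.$$
Hence, $\pi$-almost every curve, parametrized by arc length, satisfies $\dot\theta=\tau(\theta)$ almost everywhere. The last component of $\tau$ is bounded away from zero, so the curve is the graph of a Lipschitz function $y$ with $\dot y=v(\bar y)$ almost everywhere. The last component of the first identity in (15) is (7).

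Since $F(z)$ is compact and convex, $v(z)\in F(z)$ for $\lambda_\nu$-almost all $z$. By (7), $\pi$-almost every $y$ is a solution with graph in $\operatorname{supp}\lambda_\nu$. ∎

**Proof of Theorem 4.** The following consequences of cell decomposition are used [21].

- A definable set of dimension at most $k$ is a $k$-dimensional $C^2$ submanifold near all its points, except those in a set of dimension less than $k$.
- A definable function on such a manifold is $C^1$ outside a relatively closed set of dimension less than $k$.
- A definable subset of such a manifold with empty relative interior has dimension less than $k$, as does the relative boundary of any definable subset.
- Taking closures preserves dimension.

By induction, each $X_k$ is closed and definable, with dimension at most $k$. To prove the dimension bound for $X_{k-1}$, let $M$ be the $k$-dimensional manifold part of $X_k$. Outside a set of lower dimension, $F_M$ is locally empty or locally nonempty. On the latter open part, each function $\operatorname{dist}(a,F_M(\cdot))$, $a\in\mathbb Q^n$, is continuous outside a nowhere dense set. By local boundedness, $F_M$ is Hausdorff continuous wherever all these functions are continuous. Its set of discontinuities is therefore meager and definable, so the closure of that set has dimension less than $k$. Thus, $\dim X_{k-1}<k$, and in particular, $X_{-1}=\emptyset$. The same argument applies with the additional requirement in (c).

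(a) A subset of $\mathbb R$ has only countably many points that are isolated from the right. Hence, along a solution, almost every $t$ with $\bar y(t)\in M_k$ is a point of differentiability and a limit of later times at which $\bar y$ lies in $M_k$. At such a time, $[\dot y(t);1]\in T_{\bar y(t)}M_k$. So $F^{\rm tan}$ is a reduction. Its values are affine sections of those of $F$, so they are compact and convex.

Given $q\in F_{M_k}(z)$, let $w(z')$ be the point of $F_{M_k}(z')$ nearest to $q$. The vector field $[w;1]$ is continuous and tangent to $M_k$ near $z$. Peano's theorem, applied in a chart, gives a $C^1$ solution through $z$ with velocity $q$, defined on an open interval. Differentiating (4) along this solution proves exactness.

Let $G$ be a reduction that is closed in $x$, and let $O$ and $B$ be rational open balls. If $\operatorname{gph}F^{\rm tan}(\cdot,t)$ meets $O\times B$, then the solution just constructed forces $\operatorname{gph}G(\cdot,s)$ to meet $O\times B$ for almost all $s$ near $t$. Countably many such neighborhoods cover all such times $t$. Taking the union of the exceptional sets over these neighborhoods and over all $O$ and $B$ gives property (a) of Theorem 1.

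(b) Each point of $M_k$, $k\le n$, has an open neighborhood $O$, disjoint from $X_{k-1}$, with a $C^2$ submersion $h:O\to\mathbb R^{n+1-k}$ whose zero set is $O\cap M_k$. Select countably many such pairs $(O_i,h_i)$ and smooth functions $\chi_i\ge0$ with compact support in $O_i$, so that each $M_k$ is covered by the sets $\{\chi_i>0\}$ associated with it. Scale $\chi_i$ so that $\chi_ih_i$ and its first two derivatives have norm at most $2^{-i}$. Then
$$U(z):=\sum_i\big(\|\chi_i(z)h_i(z)\|+2^{-i}\|z\|^2\big)$$
is finite and convex, since each term is the maximum over $\|a\|\le1$ of the convex functions $a^T\chi_ih_i+2^{-i}\|z\|^2$.

The function $p\mapsto p^Tv$ is constant on $\partial U(z)$ exactly when the one-sided directional derivatives satisfy $U'(z;v)+U'(z;-v)=0$. Since $\nabla\chi_i$ vanishes wherever $\chi_i$ does,
$$U'(z;v)+U'(z;-v)=2\sum_{i:\ \chi_i(z)>0,\ h_i(z)=0}\chi_i(z)\|Dh_i(z)v\|.$$
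For $z\in M_k$, only indices associated with $M_k$ occur, and at least one occurs if $k\le n$. The sum therefore vanishes exactly when $v\in T_zM_k$.

(c) Necessity follows from the solutions constructed in (a), which remain in $M_k$. For sufficiency, let $y$ be a solution on $[s_1,s_2]$, let $\eta>0$, and let
$$u(t):=V(\bar y(t))+\int_{s_1}^tW(\bar y(s))\,ds-\eta t.$$
Each $V|_{M_k}$ extends locally to a $C^1$ function. Hence, $[s_1,s_2]$ is a countable union of sets on which $u$ is Lipschitz, and $u$ maps null sets to null sets. By (13) and the first paragraph of (a), every $t$ outside a null set $Z$ is a limit of times $t'>t$ with $u(t')<u(t)$.

Suppose that $u(s_2)>u(s_1)$. For each $c$ strictly between these values, the last time at which $u=c$ belongs to $Z$. Then $u(Z)$ contains an interval, a contradiction. Letting $\eta\to0$ gives (4).

(d) A set is a $k$-dimensional $C^2$ submanifold near a point exactly when it is locally the graph of a $C^2$ function of some $k$ of the coordinates. This property, the tangent spaces, Hausdorff continuity, and (13) are expressible by first-order formulas over the real field. The recursion has $n+2$ steps, so Tarski–Seidenberg quantifier elimination computes the sets $M_k$ and decides (13). ∎

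**Proof of Proposition 3.** For an index $\sigma$, rational $p$ and $c$, and a rational open ball $O$, let $E_t:=\{x\in O\mid p^Tf_\sigma(x,t)>c\}$. Let $\gamma$ denote the standard Gaussian measure in any dimension, and define
$$\beta(\rho):=\gamma\big\{t\ \big|\ \mu(E_t)>0,\ \mu(E_t\cap\{\rho=\sigma\})=0\big\}.$$
Suppose that $\beta(\rho)=0$ for all of the countably many choices of $(\sigma,p,c,O)$. Then (3) gives $\mathbb F_\sigma(\cdot,t)\subseteq\mathbb F^\rho(\cdot,t)$ for all $\sigma$ and almost all $t$, and the proposition follows from the convexity of the values of $\mathbb F^\rho$.

The Borel maps $\rho:\mathbb R^n\to\{1,\dots,N\}$, modulo null sets, form a complete metric space under $\gamma\{\rho\ne\rho'\}$. By Fatou's lemma, $\beta$ is upper semicontinuous, so each set $\{\beta<1/k\}$ is open.

To see that it is dense, fix $\rho$ and $\alpha\in(0,1)$. Let $A_l$ be the set where the fractional part of $lx_1$ is less than $\alpha$, and let $\rho_l$ equal $\sigma$ on $A_l$ and $\rho$ elsewhere. The indicators of $A_l$ converge weak-\* to $\alpha$. Hence, the distance from $\rho_l$ to $\rho$ is eventually less than $2\alpha$, and $\mu(E_t\cap A_l)\to\alpha\mu(E_t)$ for every $t$. By dominated convergence, $\beta(\rho_l)\to0$. Baire's theorem now provides a signal for which every $\beta$ vanishes. ∎
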